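# On the Reach of the Rich-Family Method for the Ioffe Geometric Subdifferential of a Supremum Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pérez-Aros, Salas and Vilches estimated the Ioffe subdifferential of a supremum on weakly compactly generated β-smooth spaces. They used a rich family with a sequential orthogonality condition, and asked which Banach spaces have such a family. We show that a space with convex block compact dual ball (for instance, a β-smooth space) has one exactly when it is weakly Lindelöf determined. The same holds for every injective tensor square. In general the condition splits into a strict hierarchy: for each countable ordinal $\alpha\ge2$ we construct a closed subalgebra of $\ell^\infty$ where it holds for the weak* sequential closures of all orders below $\alpha$ and fails at order $\alpha$. The subdifferential estimates themselves, under their original normal compactness and qualification hypotheses, are proved in every β-smooth space.

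*Keywords:* Rich family, weak* sequential closure, weakly Lindelöf determined space, supremum function, Ioffe geometric subdifferential.

*2020 Mathematics Subject Classification:* 49J52, 46B26, 46B10, 46E15.

## 1. Introduction

Let $X$ be a real Banach space and let $f:=\sup_{t\in T}f_t$, where the functions $f_t\colon X\to\mathbb R\cup\{+\infty\}$ are lower semicontinuous (lsc). Upper estimates for the subdifferential of $f$ in terms of the data were obtained for Asplund spaces in [17]. Pérez-Aros, Salas and Vilches [18] carried them over to weakly compactly generated (WCG) β-smooth spaces.

The WCG assumption enters through [18, Lemma 4.3], which supplies a rich family of separable rectangles $Z\times Y\subseteq X\times X^*$ with
$$Z^\perp\cap \mathrm{cl}^{\rm seq}_{w^*}(Y)=\{0\}.\tag{1}$$
In [18, Section 5] the authors ask which spaces admit such a family, and state that their dual balls must be weak* sequentially compact. They also raise the problem of extending their estimates to all β-smooth spaces.

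With the full weak* closure in (1), the first question has a known answer: the weakly Lindelöf determined (WLD) spaces [6, 10, 15]. The sequential closure may mean either the set of limits of sequences or the smallest sequentially closed superset. These two readings are the ends of a scale of properties $(R_\alpha)$, $1\le\alpha\le\omega_1$, indexed by the number of times that limits are taken.

We first determine how far the lemma extends in the setting of [18]. If the dual ball is convex block compact, or if the space is an injective tensor square, then even $(R_1)$ forces the space to be WLD. In particular, the lemma fails in the Fréchet smooth space $C[0,\omega_1]$.

Without such hypotheses the picture changes. The spaces $\ell^\infty(T)$ have $(R_{\omega_1})$, and so does $C_b(M)$ for every separable metric space $M$. Hence the statement in [18] about dual balls fails under either reading. Our main construction shows that the properties $(R_\alpha)$ are pairwise distinct, so the two readings of the question have different answers. Long chains of weak* sequential closures go back to Mazurkiewicz and Banach (see [16]). Those classical examples live in duals of separable spaces, where (1) holds trivially with $Z=X$.

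Finally, we show that the obstruction concerns only the method. For the data above, [18, Theorem 4.4] remains true when "WCG" is deleted and its other hypotheses are kept.

Section 2 fixes notation and recalls known tools. Section 3 treats the spaces where the scale collapses, and Section 4 contains the examples. The supremum function is studied in Section 5, and Section 6 gathers some closing remarks.

## 2. Preliminaries

For a subspace $Y\subseteq X^*$ put $Y^{(0)}:=Y$. For $\alpha>0$, let $Y^{(\alpha)}$ be the subspace of all $w^*$-limits of sequences in $\bigcup_{\xi<\alpha}Y^{(\xi)}$. Then $Y^{(\omega_1)}$ is the smallest $w^*$-sequentially closed set containing $Y$.

A *rectangle* is a product $Z\times Y$ of closed separable subspaces of $X$ and $X^*$. A family of rectangles is *rich* if every rectangle lies in one of its members, and the closure of the union of any increasing sequence of members is a member. Countable intersections of rich families are rich [3].

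**Definition 2.1.** The space $X$ has property $(R_\alpha)$ if there is a rich family all of whose members satisfy $Z^\perp\cap Y^{(\alpha)}=\{0\}$.

**Lemma 2.2.** *Assign to each $p$ in the disjoint union $X\sqcup X^*$ a countable set $\Phi(p)\subseteq X\sqcup X^*$. Consider the rectangles $Z\times Y$ for which $\{p:\Phi(p)\subseteq Z\sqcup Y\}$ contains a dense subset of $Z$ and a dense subset of $Y$. They form a rich family.*

**Proof.** Stability under increasing sequences is clear. Given a rectangle, enlarge it by the $\Phi$-images of countable dense subsets of its sides. Repeat this countably many times and take the closure of the union. □

For example, the rectangles in which $Z$ *norms* $Y$, meaning $\|y^*|_Z\|=\|y^*\|$ for all $y^*\in Y$, contain a rich family. So do those in which $Y$ norms $Z$.

The space $X$ is *WLD* if it has a linearly dense subset on which every functional has countable support. A diagonal argument shows that $\mathbb B_{X^*}$ is then $w^*$-sequentially compact.

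**Proposition 2.3.** *$X$ is WLD if and only if there is a rich family whose members satisfy $Z^\perp\cap\mathrm{cl}^{w^*}Y=\{0\}$.*

Necessity follows from [6, Proposition 10]. For sufficiency, restrict to rectangles in which $Y$ norms $Z$. Then [6, Lemmas 8 and 9] give a projectional skeleton whose adjoint ranges cover $X^*$, and this characterizes WLD spaces [10, 15].

We call $\mathbb B_{X^*}$ *convex block compact* if for each sequence $(x_n^*)$ in it there are $v_n^*\in\mathrm{co}\{x_k^*:k\ge n\}$ forming a $w^*$-convergent sequence.

For subdifferentials we follow [18]. Given a bornology β, a function is *β-smooth* if it is β-differentiable and its derivative is continuous for uniform convergence on the members of β. The space $X$ is *β-smooth* if it has a Lipschitz β-smooth bump function.

We write $x^*\in\partial_{\beta,k}g(x)$ if $x^*=\nabla\phi(x)$ for a β-smooth $\phi$ that is $k$-Lipschitz near $x$ and such that $g-\phi$ has a finite local minimum at $x$. Put $\partial_\beta g:=\bigcup_{k}\partial_{\beta,k}g$. The cores of the geometric and singular geometric subdifferentials are
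$$\tilde\partial_Gg(x):=\bigcup_{k>0}\{w^*\text{-}\lim x_n^*: x_n^*\in\partial_{\beta,k}g(x_n),\ x_n\xrightarrow{g}x\},$$
$$\tilde\partial^\infty_Gg(x):=\bigcup_{k>0}\{w^*\text{-}\lim \nu_nx_n^*: x_n^*\in\partial_{\beta,k/\nu_n}g(x_n),\ x_n\xrightarrow{g}x,\ \nu_n\to0^+\}.$$
Here $x_n\xrightarrow{g}x$ means that $x_n\to x$ and $g(x_n)\to g(x)$.

**Proposition 2.4.** *Let $X$ be β-smooth.*

(i) *If $g$ is proper, lsc and bounded below on $X^m$ and $\eta>0$, then $g+\theta$ attains its minimum for some $\eta$-Lipschitz function $\theta$ with $|\theta|\le\eta$ that is β-smooth in each variable.*

(ii) *There is a positively homogeneous function $\varrho\ge\|\cdot\|$, Lipschitz with some constant $L$, such that $q:=\varrho^2/2$ is β-smooth and $\varrho\le\|\nabla q\|\le L\varrho$.*

(iii) *$\mathbb B_{X^*}$ is $w^*$-sequentially compact.*

**Proof.** All three facts are known. Item (i) is the smooth variational principle [7] on $X^m$, where a product of bumps is a bump.

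For (ii), take Leduc's function $\varrho(x)=c\,(\int_0^\infty b(sx)\,ds)^{-1}$, with $c$ large and $b\ge0$ a Lipschitz β-smooth bump such that $b(0)>0$ (see [8, Section II.5]). The lower bound on $\|\nabla q\|$ follows from $\langle\nabla q(x),x\rangle=\varrho(x)^2$.

For (iii), given a bounded sequence $(x_n^*)$, let $p(x):=\limsup_n\langle x_n^*,x\rangle$. Applying (i) to $q-p$ gives a point $u$ at which a β-smooth function touches the convex function $p$ from above. Hence $\partial p(u)$ is a singleton. Choose a subsequence along which $\langle x_n^*,u\rangle\to p(u)$. All its $w^*$-cluster points lie in $\partial p(u)$, so it converges. □

## 3. Spaces where the orthogonality condition characterizes WLD

**Theorem 3.1.** *A Banach space $X$ is WLD if and only if it has $(R_1)$ and $\mathbb B_{X^*}$ is convex block compact.*

**Proof.** Necessity follows from Section 2. Conversely, take a rich family witnessing $(R_1)$ in which $Y$ norms $Z$, and fix a member. Restriction to $Z$ is injective on $Y^{(1)}$. By Proposition 2.3, it suffices to prove that $Y^{(1)}$ is $w^*$-closed.

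Let $K:=\mathrm{cl}^{w^*}\mathbb B_Y$ and $u^*\in K$. For each $x\in X$, some sequence in $\mathbb B_Y$ converges to $u^*$ pointwise on the separable space $Z+\mathbb Rx$. Convex block compactness then gives $v_x^*\in Y^{(1)}$ that agrees with $u^*$ on $Z+\mathbb Rx$. The functionals $v_x^*$ agree on $Z$, so they all coincide, and their common value is $u^*$. Hence $K\subseteq Y^{(1)}$.

Since $Y$ norms $Z$, the bipolar theorem gives $K|_Z=\mathbb B_{Z^*}$. Thus each element of $Y^{(1)}\cap\mathbb B_{X^*}$ agrees on $Z$ with an element of $K$, and by injectivity it equals that element. Therefore $Y^{(1)}\cap\mathbb B_{X^*}=K$. The Krein–Šmulian theorem completes the proof. □

**Corollary 3.2.** *Suppose that $X$ is β-smooth or contains no copy of $\ell^1$. Then each $(R_\alpha)$ is equivalent to $X$ being WLD.*

**Proof.** The dual ball is convex block compact, by Proposition 2.4(iii) in the first case and by a theorem of Bourgain [5] in the second. Apply Theorem 3.1 and Proposition 2.3. □

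The space $C[0,\omega_1]$ has an equivalent Fréchet smooth norm [8, Chapter VII] and is not WLD. It is therefore β-smooth for every β, yet has no rich family satisfying (1).

For injective tensor squares no compactness assumption is needed. That squares detect nonseparable measures is an idea of Plebanek and Sobota [19]; see also [2]. The next lemma is essentially due to Haydon, Levy and Odell [12] (compare [14]). We prove the form that we use.

**Lemma 3.3.** *Let $K$ be compact and let $W\subseteq C(K)$ be a closed subspace such that every element of $\mathbb B_{W^*}$ is represented by a Radon probability. If $W$ is separable in $L^1(\nu)$ for every Radon probability $\nu$ on $K$, then $\mathbb B_{W^*}$ is convex block compact.*

**Proof.** For sequences of probabilities, write $\tau\preceq\sigma$ if, for each $m$, eventually $\tau_n\in\mathrm{co}\{\sigma_k:k\ge m\}$. This relation is transitive, and countable decreasing chains have lower bounds by diagonalization. If the conclusion fails, there is $\sigma$ such that no $\tau\preceq\sigma$ converges pointwise on $W$.

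We construct $w_\alpha\in W$ and a decreasing chain $\sigma^\alpha\preceq\sigma$, for $\alpha<\omega_1$. Let $A_\alpha$ be the separable closed vector lattice generated by $\{w_\xi:\xi<\alpha\}$. At step $\alpha$, choose a lower bound $\tau$ of $\sigma$ and of the earlier sequences which converges on $A_\alpha$. There are $w_\alpha\in W$ and subsequences $\tau',\tau''$ of $\tau$ that converge on $A_{\alpha+1}$ to positive functionals $p',p''$ with
$$2\delta_\alpha:=p'(w_\alpha)-p''(w_\alpha)>0.$$
Put $\sigma^\alpha:=(\tau'+\tau'')/2$.

The nonempty compact sets $\bigcap_m\overline{\mathrm{co}}^{w^*}\{\sigma_n^\alpha:n\ge m\}$ decrease with $\alpha$. Let $\nu$ belong to all of them. Then $\nu=(p'+p'')/2$ on $A_{\alpha+1}$, while $p'=p''$ on $A_\alpha$. So, for $\xi<\alpha$,
$$\int|w_\alpha-w_\xi|\,d\nu\ge\tfrac12(p'-p'')(w_\alpha-w_\xi)=\delta_\alpha .$$
Uncountably many $\delta_\alpha$ exceed a fixed positive number, which contradicts separability. □

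**Theorem 3.4.** *For every Banach space $X$, the space $W=X\widehat\otimes_\varepsilon X$ has $(R_1)$ if and only if $W$ is WLD. In particular, this applies to $W=C(K\times K)$ for every compact space $K$.*

**Proof.** Only one implication needs proof. Let $\mathcal A$ witness $(R_1)$ for $W$, and let $\mu$ be a Radon probability on $\mathbb B_{X^*}$. We first show that $X$ is separable in $L^2(\mu)$.

For a subspace $E\subseteq X$, let $P_E$ be the conditional expectation with respect to the σ-algebra generated by $E$. Set
$$b_E(x\otimes y):=\int P_Ex\cdot P_Ey\,d\mu .$$
The map $P_E\colon X\to L^\infty(\mu)$ is a contraction. Evaluating at the characters of $L^\infty(\mu)$ therefore shows that $b_E\in\mathbb B_{W^*}$.

Choose recursively increasing rectangles $Z_n\times Y_n\in\mathcal A$ and increasing separable subspaces $E_n\subseteq X$ such that
$$Z_n\subseteq\overline{E_n\otimes E_n},\qquad b_X-b_{E_n}\in Y_{n+1}.$$
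Let $Z$, $Y$, $E$ be the closures of the respective unions, so that $Z\times Y\in\mathcal A$. Martingale convergence gives $b_{E_n}\xrightarrow{w^*}b_E$, and hence $b_X-b_E\in Y^{(1)}$. This functional vanishes on $E\otimes E$, and so on $Z$. It is therefore zero. Thus $\|P_Ex\|_2=\|x\|_2$ for all $x\in X$, which places $X$ in the separable range of $P_E$.

Now embed $W$ in $C(\mathbb B_{X^*}\times\mathbb B_{X^*})$. The evaluations form a symmetric compact $1$-norming set, so probabilities represent all of $\mathbb B_{W^*}$. Given a Radon probability $\nu$ on the product, $X$ is separable in $L^2$ of both marginals. By the Cauchy–Schwarz inequality, $W$ is separable in $L^1(\nu)$. Lemma 3.3 and Theorem 3.1 show that $W$ is WLD. □

## 4. A strict hierarchy of orthogonality conditions

Recall that $X$ is a *Grothendieck space* if $w^*$-convergent sequences in $X^*$ converge weakly.

**Remark 4.1.** Every Grothendieck space has $(R_{\omega_1})$. Indeed, $Y^{(\omega_1)}=Y$ for each closed subspace $Y$, so any rich family in which $Z$ norms $Y$ works. This applies to $\ell^\infty(T)$ [9, Chapter VII], whose dual ball is not $w^*$-sequentially compact when $T$ is infinite. By Theorem 3.4, on the other hand, $\ell^\infty\widehat\otimes_\varepsilon\ell^\infty$ fails $(R_1)$.

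Our examples have many nontrivial convergent sequences of functionals, and behave like Grothendieck spaces only at infinity. We describe this behavior first.

Let $M$ be a topological space. Identify the algebra $A:=C_b(M)$ of bounded continuous functions with $C(K)$, where $K$ is its spectrum. A closed ideal $X$ of $A$ has the form $C_0(\Omega)$ with $\Omega\subseteq K$ open, and $X^*$ consists of the Radon measures on $\Omega$. Let $\mathcal H$ be the family of compact sets
$$H_a:=\{\kappa\in K:a(\kappa)=1\},\qquad\text{where } a\in X\text{ and } 0\le a<1\text{ on }M.$$
For every $\mu\in X^*$ we have $a^k\mu\to\mu|_{H_a}$ in norm as $k\to\infty$.

**Lemma 4.2.** *If $\mu_n\xrightarrow{w^*}\mu$ in $X^*$ and $H\in\mathcal H$, then $\mu_n|_H\to\mu|_H$ weakly.*

**Proof.** We may suppose that $\mu=0$ and $H=H_a\ne\emptyset$. The measures $\nu_n:=a\mu_n$ are $w^*$-null in $A^*$, and $\nu_n|_H=\mu_n|_H$.

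The space $S:=K\setminus H$ is locally compact and σ-compact, and it contains the image of $M$. Each bounded continuous function on $S$ pulls back to an element of $A$, so $K$ is the Stone–Čech compactification of $S$. The remainder of a locally compact σ-compact space is an F-space [11, 14.27], and the continuous functions on a compact F-space form a Grothendieck space [20]. It therefore suffices to prove that $\int_Hg\,d\nu_n\to0$ for each $g\in A$.

Take a locally finite partition of unity $(e_j)$ on $S$ with compact supports. The formula $c\mapsto\sum_jc_je_jg$ defines a bounded operator from $\ell^\infty$ to $A$. Phillips' lemma [9, Chapter VII] says that a $w^*$-null sequence in $(\ell^\infty)^*$ tends to zero in norm on $c_0$. Hence
$$\Big|\int_Sg\,d\nu_n\Big|\le\sum_j|\nu_n(e_jg)|\to0 .$$
Since $\nu_n(g)\to0$, the claim follows. □

**Proposition 4.3.** *Suppose that the σ-algebra generated on $M$ by $A$ is generated by countably many elements of $A$. Let $X$ be a closed ideal of $A$. There is a rich family in $X\times X^*$ such that, for each member $Z\times Y$ and each $\mu\in Z^\perp\cap Y^{(\omega_1)}$:*

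(a) *$|\mu|(g_n)\to0$ whenever $g_n\in X$ decreases pointwise to $0$ on $M$;*

(b) *$a\mu=0$ for every $a\in Z$.*

**Proof.** Let $A_0\subseteq A$ be a separable unital subalgebra generating the σ-algebra. For each $\nu\in X^*$, choose countably many sets $H_a\in\mathcal H$ whose union has the largest possible $|\nu|$-measure. Let $\Phi(\nu)$ consist of the corresponding functions $a$.

Take the rich family given by Lemma 2.2 for this $\Phi$. Refine it so that $Z$ norms $Y$ and
$$ZZ\subseteq Z,\qquad A_0Z\subseteq Z,\qquad ZY\subseteq Y.$$
These inclusions define a rich family because the products are continuous.

Fix a member $Z\times Y$. Using a countable dense subset of $Y$, we obtain $a_j\in Z$ such that, with $G:=\bigcup_jH_{a_j}$, every $\mu\in Y$ satisfies
$$\mu|_{H_{a_j}}\in Y\ \text{ for all }j,\qquad |\mu|(H\setminus G)=0\ \text{ for all }H\in\mathcal H.\tag{2}$$
Norm closed subspaces are weakly closed, so Lemma 4.2 shows that (2) passes to $w^*$-limits of sequences. Thus (2) holds throughout $Y^{(\omega_1)}$.

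Let $\mu\in Z^\perp\cap Y^{(\omega_1)}$. The measure $\mu|_{H_{a_j}}=\lim_ka_j^k\mu$ annihilates $Z$ and belongs to $Y$, so it is zero. By (2), $|\mu|(H)=0$ for every $H\in\mathcal H$.

Let $(g_n)$ be as in (a) and let $\varepsilon>0$. The subset $\bigcap_n\{g_n\ge\varepsilon\}$ of $K$ equals $H_b$, where $b:=\sum_{n\ge1}2^{-n}\min\{g_n/\varepsilon,1\}$. Hence $g_n\to0$ $|\mu|$-almost everywhere, and (a) follows.

Finally, let $a\in Z$. By (a) and the Daniell–Stone theorem, the functional $a\mu$ on $A$ is integration against a countably additive signed measure on $M$. It vanishes on $A_0$, because $aA_0\subseteq Z$. The monotone class theorem gives (b). □

Taking $X=A$ and $1\in Z$, we obtain the following.

**Corollary 4.4.** *For every separable metric space $M$, the space $C_b(M)$ has $(R_{\omega_1})$.*

We turn to the main construction. It uses trees of iterated sequences, as in [1], together with a continuous parameter.

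Fix a countable ordinal $\alpha\ge2$ and write $\alpha=1+\rho$ with $\rho\ge1$. Build a countable tree $\Sigma$ with ranked nodes as follows. The root $o$ has rank $\rho$, and nodes of rank $0$ are leaves. A node $s$ of positive rank has children $s1,s2,\dots$ with nondecreasing ranks satisfying
$$\sup_n(\operatorname{rk}(sn)+1)=\operatorname{rk}(s).$$

Let $M:=\Sigma\times[0,1]$. Let $A$ consist of all bounded functions $g\colon M\to\mathbb R$ such that:

- $g(s,\cdot)$ is continuous when $s$ is a leaf;
- $g(s,t)=\lim_ng(sn,t)$ for all $t\in[0,1]$ when $s$ is not a leaf.

Then $A=C_b(M)$ for the finest topology in which the maps $t\mapsto(s,t)$, with $s$ a leaf, are continuous and $(sn,t)\to(s,t)$. Our space is the closed ideal
$$X_\alpha:=\{g\in A: g(o,\cdot)\in c_0([0,1])\},$$
where $c_0([0,1])$ refers to $[0,1]$ as a discrete set. For example, $X_2$ consists of the bounded sequences in $C[0,1]$ that converge pointwise to an element of $c_0([0,1])$. Restriction to the points $(s,t)$ with $s$ a leaf and $t$ rational embeds $X_\alpha$ isometrically as a subalgebra of $\ell^\infty$.

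Let $\chi_s\in A$ be the indicator of the set of points whose node is $s$ or a descendant of $s$. The functions $\chi_s$ and $(s,t)\mapsto t$ separate the points of $M$ and generate its product Borel σ-algebra. Every element of $A$ is measurable for this σ-algebra, by induction on rank. Thus Proposition 4.3 applies to $X_\alpha$.

The definition also gives a gluing rule. Let $s$ be a node that is not a leaf, and let $t\in[0,1]$. For $n\ge N$, suppose that $g_n\in A$ satisfies $0\le g_n\le\chi_{sn}$ and $g_n(sn,t)=1$, and that $g_n(\cdot,t')=0$ whenever $|t'-t|\ge1/n$. Then, with the sum taken pointwise on $M$,
$$\mathbf 1_{\{(s,t)\}}+\sum_{n\ge N}g_n\in X_\alpha .\tag{3}$$
In particular, no point evaluation vanishes on $X_\alpha$ (at leaves, use $\chi_s$). So we may regard $M$ as a subset of the spectrum $\Omega$ of $X_\alpha$.

The next lemma limits how fast sequential limits can create atoms along the tree.

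**Lemma 4.5.** *Let $s$ be a node that is not a leaf, let $t\in[0,1]$, and let $\mu_k\xrightarrow{w^*}\mu$ in $X_\alpha^*$. Suppose that, for some $N_0$, no $\mu_k$ has an atom at $(s,t)$ or at any $(sn,t)$ with $n\ge N_0$. Then $\mu$ has no atom at $(s,t)$.*

**Proof.** Put $p:=(s,t)$ and $C_m:=\{p\}\cup\{(sn,t):n\ge m\}$. These sets are compact in $\Omega$. Given $\varepsilon>0$, take $N\ge N_0$ with $|\mu|(C_N\setminus\{p\})<\varepsilon$. By regularity and Urysohn's lemma, there is $h_N\in X_\alpha$ with $0\le h_N\le1$, equal to $1$ on $C_N$, such that
$$\int_{\Omega\setminus\{p\}}h_N\,d|\mu|<\varepsilon.\tag{4}$$

We construct $h_N\ge h_{N+1}\ge\dots\ge0$ in $X_\alpha$ with $h_m=1$ on $C_m$. Once $h_n$ is known, set
$$g_n(s',t'):=h_n(s',t')\,\chi_{sn}(s',t')\,(1-n|t'-t|)_+ .$$
Suppose that $h_N,\dots,h_{m-1}$ have been chosen, and let $u_m:=\sum_{n=N}^{m-1}g_n$. Then $0\le u_m\le h_N$ and $u_m(p)=0$, so $|\mu(u_m)|<\varepsilon$ by (4). Choose $k_m\ge m$ with $|\mu_{k_m}(u_m)|<\varepsilon$. Since $|\mu_{k_m}|(C_m)=0$, we can then choose $h_m$ with $|\mu_{k_m}|(h_m)<\varepsilon$.

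By (3), the function $g:=\mathbf 1_{\{p\}}+\sum_{n\ge N}g_n$ belongs to $X_\alpha$. We have $0\le g-u_m\le h_m$ on $M$, and hence on $\Omega$. Thus $|\mu_{k_m}(g)|<2\varepsilon$ for all $m>N$, and so $|\mu(g)|\le2\varepsilon$. Since $0\le g\le h_N$ and $g(p)=1$, (4) yields $|\mu(\{p\})|\le3\varepsilon$. As $\varepsilon$ is arbitrary, the lemma follows. □

We can now prove the main result.

**Theorem 4.6.** *For every countable ordinal $\alpha\ge2$, the closed subalgebra $X_\alpha$ of $\ell^\infty$ has a single rich family witnessing $(R_\xi)$ for all $1\le\xi<\alpha$, but it fails $(R_\alpha)$.*

**Proof.** For a separable subspace $Z\subseteq X_\alpha$, the set
$$D(Z):=\{t\in[0,1]: g(o,t)\ne0\text{ for some }g\in Z\}$$
is countable.

*Failure of $(R_\alpha)$.* Any rich family has a member $Z\times Y$ such that $\delta_{(s,t)}\in Y$ for all leaves $s$ and rational $t$. Induction on rank gives $\delta_{(s,t)}\in Y^{(1+\operatorname{rk}(s))}$ for all $(s,t)\in M$. For $t\notin D(Z)$ we obtain
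$$0\ne\delta_{(o,t)}\in Z^\perp\cap Y^{(\alpha)}.$$

*Validity of $(R_\xi)$.* To each $\nu\in X_\alpha^*$ assign a countable set of functions. It consists of the $\chi_{on}$, together with one $g\in X_\alpha$ satisfying $g(o,t)=1$ for each $t$ such that $\nu$ has an atom in $\Sigma\times\{t\}$. Intersect the resulting family of Lemma 2.2 with that of Proposition 4.3, and fix a member $Z\times Y$. Then $Z$ contains every $\chi_{on}$. Moreover, if $t\notin D(Z)$, no element of $Y$ has an atom in $\Sigma\times\{t\}$.

We claim that, for $t\notin D(Z)$,
$$\mu\in Y^{(\xi)}\ \text{ and }\ \xi<1+\operatorname{rk}(s)\quad\Longrightarrow\quad\mu(\{(s,t)\})=0.\tag{5}$$
The case $\xi=0$ was just noted. If $\xi\ge1$, then $s$ is not a leaf, and $1+\operatorname{rk}(sn)\ge\xi$ for all large $n$. The measure $\mu$ is a limit of measures $\mu_k\in Y^{(\xi_k)}$ with $\xi_k<\xi$. By the induction hypothesis, they satisfy the assumptions of Lemma 4.5. This proves (5).

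Now let $\xi<\alpha$ and $\mu\in Z^\perp\cap Y^{(\xi)}$. If $g\in X_\alpha$ and $g(o,\cdot)=0$, the functions $|g|(1-\sum_{n\le m}\chi_{on})$ decrease to $0$ on $M$. Parts (a) and (b) of Proposition 4.3 give
$$\mu(g)=\sum_n\mu(\chi_{on}g)=0 .$$
The map $g\mapsto g(o,\cdot)$ is a quotient map onto $c_0([0,1])$, since its range contains each $\mathbf 1_{\{t\}}$ and preimages can be truncated. Consequently $\mu=\sum_tc_t\delta_{(o,t)}$ with $\sum_t|c_t|<\infty$.

For $t\in D(Z)$, Proposition 4.3(b) gives $c_t=0$. For $t\notin D(Z)$, (5) with $s=o$ gives $c_t=0$. Hence $\mu=0$. □

## 5. The supremum function in arbitrary β-smooth spaces

By Corollary 3.2, the rich family used in [18] is unavailable in every β-smooth space that is not WLD. Its role there is to control an error term that is small only in the weak* sense. We instead make the error small in norm, by a penalization of the kind used for extremal principles and their calculus [4, 13].

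We recall two hypotheses from [18]. A function $g$ is *SNEC* at $x$ if $\|\nu_nx_n^*\|\to0$ whenever $\nu_n\ge0$, $\nu_n\to0$, $x_n\xrightarrow{g}x$, $x_n^*\in\partial_\beta g(x_n)$ and $\nu_nx_n^*\xrightarrow{w^*}0$. Functions $f_1,\dots,f_m$ satisfy the *limiting condition* at $x$ if the relations $z_i^*\in\tilde\partial_G^\infty f_i(x)$ and $\sum_iz_i^*=0$ force every $z_i^*$ to vanish.

We write $\lambda\circ\tilde\partial_Gg(x)$ for $\lambda\tilde\partial_Gg(x)$ if $\lambda>0$, and for $\tilde\partial_G^\infty g(x)$ if $\lambda=0$.

**Proposition 5.1.** *Let $X$ be β-smooth, let $f_1,\dots,f_m\colon X\to\mathbb R\cup\{+\infty\}$ be lsc, and put $g:=\max_if_i$. Suppose that the limiting condition holds at $x$, and that all but at most one of the $f_i$ are SNEC at $x$. Then each $x^*\in\partial_\beta g(x)$ belongs to $\sum_i\lambda_i\circ\tilde\partial_Gf_i(x)$ for some $\lambda_i\ge0$ with $\sum_i\lambda_i=1$, where $\lambda_i=0$ whenever $f_i(x)<g(x)$.*

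**Proof.** Assume that $x=0$ and $g(0)=0$. Take a test function $\phi$ for $x^*$ with $\phi(0)=0$. Choose a closed ball $B$ about $0$ on which $\phi$ is Lipschitz, $\phi\le g$, and each $f_i$ is bounded below. For $u=(u_0,\dots,u_m)\in B^{m+1}$ define
$$Q_n(u):=\sum_{i=1}^m\Big[\big(f_i(u_i)-\phi(u_0)+n^{-3}\big)_+^2+\varrho(u_i-u_0)^2\Big],$$
$$J_n(u):=n^{-2}\sum_{i=1}^m\big(f_i(u_i)-f_i(0)\big)+n^{-1}\sum_{i=0}^mq(u_i).$$
Since $\phi\le g$, we have $Q_n>0$ everywhere.

By Proposition 2.4(i) with $\eta=n^{-3}$, some function $\sqrt{Q_n}+J_n+\theta_n$ attains its minimum over $B^{m+1}$ at a point $u^n$. Comparison with $u=0$ gives $J_n(u^n)\le(\sqrt m+2)n^{-3}$. Hence $u^n\to0$, and lower semicontinuity then gives $f_i(u_i^n)\to f_i(0)$ for each $i$. From now on $n$ is large, so that $u^n$ is an interior point.

Let $d_n:=\sqrt{Q_n(u^n)}>0$. We have $\sqrt y\le(y/d_n+d_n)/2$, with equality at $y=d_n^2$. Therefore $u^n$ also minimizes $Q_n/(2d_n)+J_n+\theta_n$. Put
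$$a_i^n:=\frac{(f_i(u_i^n)-\phi(u_0^n)+n^{-3})_+}{d_n},\qquad v_i^n:=\frac{\nabla q(u_i^n-u_0^n)}{d_n}.$$
Then $0\le a_i^n\le1$, $\|v_i^n\|\le L$, and
$$\sum_i\big((a_i^n)^2+\|v_i^n\|^2\big)\ge1.\tag{6}$$
Differentiating in $u_0$, we get
$$\Big\|\sum_iv_i^n+\Big(\sum_ia_i^n\Big)\nabla\phi(u_0^n)\Big\|\to0.\tag{7}$$

Now vary only $u_i$. The point $u_i^n$ is a local minimizer of $\gamma\circ f_i+\psi$, where
$$\gamma(r):=\frac{(r-\phi(u_0^n)+n^{-3})_+^2}{2d_n}+n^{-2}r$$
and $\psi$ is the sum of $q(\cdot-u_0^n)/d_n$, $n^{-1}q$ and the corresponding partial map of $\theta_n$. The function $\psi$ is β-smooth and $(L+1)$-Lipschitz near $u_i^n$. The function $\gamma$ is an increasing $C^1$ diffeomorphism of $\mathbb R$, with derivative $\lambda_i^n:=a_i^n+n^{-2}$ at $f_i(u_i^n)$.

For a suitable constant $c$, the function $\gamma^{-1}(c-\psi)$ therefore touches $f_i$ locally from below at $u_i^n$. With $z_i^n:=-\nabla\psi(u_i^n)$, this gives
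$$z_i^n/\lambda_i^n\in\partial_{\beta,(L+2)/\lambda_i^n}f_i(u_i^n),\qquad\|z_i^n+v_i^n\|\to0.\tag{8}$$

By Proposition 2.4(iii), we may assume that $a_i^n\to a_i$ and $z_i^n\xrightarrow{w^*}z_i^*$. Then $z_i^*\in a_i\circ\tilde\partial_Gf_i(0)$ by (8). By (7), $\sum_iz_i^*=ax^*$, where $a:=\sum_ia_i$. If $f_i(0)<0$, then $a_i^n=0$ for large $n$. When $a>0$, dividing by $a$ finishes the proof.

Suppose that $a=0$. The limiting condition gives $z_i^*=0$ for all $i$. The SNEC assumption gives $\|z_i^n\|\to0$ for all but at most one index, and (7) and (8) give the same for the remaining one. This contradicts (6). □

For finite $F\subseteq T$ write $f_F:=\max_{t\in F}f_t$. Given $\bar x\in\operatorname{dom}f$ and $\varepsilon>0$, let $\mathcal S(\bar x,\varepsilon)$ be the union of the sets $\sum_{t\in F}\lambda_t\circ\tilde\partial_Gf_t(x')$ over all $F$, $x'$ and $\lambda$ such that:

- $F$ is finite, $\|x'-\bar x\|\le\varepsilon$ and $|f_F(x')-f(\bar x)|\le\varepsilon$;
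- $\lambda_t\ge0$, $\sum_{t\in F}\lambda_t=1$, and $f_t(x')=f_F(x')$ whenever $\lambda_t>0$.

**Theorem 5.2.** *Let $X$ be any β-smooth Banach space, let $f_t\colon X\to\mathbb R\cup\{+\infty\}$, $t\in T$, be lsc, and let $\bar x\in\operatorname{dom}f$. Suppose that, at each point of a neighborhood of $\bar x$, every finite subfamily satisfies the limiting condition and all but at most one of the $f_t$ that are finite there are SNEC. Then*
$$\tilde\partial_Gf(\bar x)\subseteq\bigcap_{\varepsilon>0}\mathrm{cl}^{w^*}\mathcal S(\bar x,\varepsilon),\qquad\tilde\partial_G^\infty f(\bar x)\subseteq\bigcap_{\varepsilon>0}\mathrm{cl}^{w^*}\big([0,\varepsilon]\cdot\mathcal S(\bar x,\varepsilon)\big).$$

**Proof.** We use [18, Proposition 3.6], which holds in every β-smooth space. Applied to the increasing family $(f_F)$, it states that for each $\delta>0$ the set $\partial_\beta f(x)$ lies in the $w^*$-closure of the union of the sets $\partial_\beta f_F(x')$ with
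$$\|x'-x\|\le\delta,\qquad|f_F(x')-f_F(x)|\le\delta,\qquad f(x)\le f_F(x)+\delta.$$
Take $\varepsilon$ small and $\delta=\varepsilon/3$. Suppose that $\|x-\bar x\|\le\delta$ and $|f(x)-f(\bar x)|\le\delta$. By Proposition 5.1, each of these sets $\partial_\beta f_F(x')$ lies in $\mathcal S(\bar x,\varepsilon)$. Thus $\partial_\beta f(x)\subseteq\mathrm{cl}^{w^*}\mathcal S(\bar x,\varepsilon)$ for all such $x$. Both inclusions now follow from the definitions of the cores. □

## 6. Final comments

For β-smooth spaces, the two problems from [18] recalled in the introduction are settled. The rich family exists exactly in the WLD ones, while the estimates hold in all of them under the hypotheses of Theorem 5.2.

Theorem 3.1 also bounds the size of examples from below. A compact space of weight less than the splitting number $\mathfrak s$ is sequentially compact [21]. So a space with $(R_1)$ that is not WLD has density at least $\mathfrak s$. Under Martin's axiom and the negation of the continuum hypothesis, all the $(R_\alpha)$ therefore coincide for spaces of density $\aleph_1$. Under the continuum hypothesis, the spaces $X_\alpha$ separate them at that density.

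We have not obtained an intrinsic description of $(R_1)$ for arbitrary Banach spaces. Any such description must cover $X_2$, which is neither WLD nor Grothendieck, since both of those properties imply $(R_{\omega_1})$.
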